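# How much can pooling centers gain?

Claude

*Autonomous unpublished manuscript*

## A two-thirds power law for center-specific treatment effects in multicenter trials

**Abstract.** When baseline covariates remove all association between center and outcome, the treatment effect in each center of a trial can be estimated from the data of every center. We ask how precise these estimates could be under the best possible covariates, measured or not. The answer is limited by the center-specific effects themselves, because the covariates must also explain why those effects differ. Given a lower bound on the residual variance, we express the best attainable average variance as a finite-dimensional convex program and solve it when heterogeneity is small. When the effects of $m$ centers are spread over an interval, pooling can multiply precision by order $m^{2/3}$ and no more, compared with $m$ when the effects are equal. We find the exact constant and show that nearly optimal covariates must give the conditional effect a parabolic distribution within centers. For binary outcomes we find the exact constant from the center-specific risks alone, with no assumption about the residual variance.

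## 1 Background

A center in a multicenter trial usually enrolls too few patients to estimate its own treatment effect well. Robertson et al. [1] showed how to use the rest of the trial when the outcome is independent of center given covariates and treatment. They proved that the variance bound with pooling never exceeds the bound without it. This leaves open how large the gain can be.

The gain depends on the covariates. Efficiency bounds for combining data sources are now known under many restrictions [2–4], as are minimax rates for transporting effects [5]. These results take the covariates as given. Work on covariate selection compares subsets of a given collection [6, 7]. The closest precedent for optimizing over everything compatible with the outcome distributions is the coupling bound of Aronow, Green and Lee [8], which concerns one population. We know of no corresponding result for pooling.

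Here, we minimize the variance bound of [1] over all covariates that justify pooling, holding the center-specific effects fixed. Two requirements conflict. If centers with different effects have similar patients, the effect must vary strongly within centers, and uncertainty about each center's own case mix becomes costly. If the effect varies little within centers, then centers with different effects have few similar patients to share. We determine the best compromise, first for a fixed number of centers and then as that number grows.

Several of our tools come from other fields. The parabolic density solves a variational problem of Hodges and Lehmann [9] and Epanechnikov [10]. The integral of the cube root of a density, our treatment of tails, and unbiased rounding are familiar in quantization [11, 12]. The two-thirds exponent and truncated parabolas also occur in quadratically regularized optimal transport [13, 14], the nearest mathematical relative of our problem. There both marginal distributions are fixed. In our problem the covariate distribution is free, and each center's mean effect, or pair of risks, must be reproduced exactly. Our matrix formulation resembles relaxations of $k$-means clustering [15].

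## 2 Study design and quantities of interest

Each participant has covariates $X$, a center $C\in\{1,\dots,m\}$, a treatment $A\in\{0,1\}$ and an outcome $Y$. Center $c$ contributes a fraction $\pi_c>0$ of the $n$ participants, and $n_c=n\pi_c$. Its average treatment effect is $\delta_c=E[Y^1-Y^0\mid C=c]$.

We assume conditions A1–A3 of [1]: consistency, exchangeability of treatment groups given $(X,C)$, and positivity of treatment assignment. Pooling rests on their fourth condition.

*A4 – No center-outcome associations:* $Y\perp\!\!\!\perp C\mid X,A=a$, for $a=0,1$.

**Variance bounds:** Write $g_a(X)=E[Y\mid X,A=a]$, $e_a(X)=\Pr[A=a\mid X]$ and $p_c=p_c(X)=\Pr[C=c\mid X]$. Define the conditional effect and the residual variance by

$$T=g_1(X)-g_0(X),\qquad \sigma^2(X)=\sum_{a=0}^1\frac{\operatorname{Var}[Y\mid X,A=a]}{e_a(X)}.$$

Under A1–A4, $\delta_c=E[T\mid C=c]$. Its efficient influence function [1, Appendix 4] is

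$$\frac1{\pi_c}\left\{\frac{(2A-1)\,p_c}{e_A(X)}\{Y-g_A(X)\}+I(C=c)(T-\delta_c)\right\}.$$

The two terms are uncorrelated. An efficient pooled estimator therefore has asymptotic variance $W_c/n_c$, where

$$W_c=\operatorname{Var}[T\mid C=c]+E[p_c\,\sigma^2(X)\mid C=c].\tag{1}$$

No regular estimator does better, and no estimator does better in the local asymptotic minimax sense [16, Theorems 25.20–25.21]. The bound without pooling is (1) with $p_c$ replaced by 1. Our main criterion is the average

$$\overline W=\sum_c\pi_cW_c=E\Big[\sum_c\big\{p_c(T-\delta_c)^2+\sigma^2(X)\,p_c^2\big\}\Big].\tag{2}$$

**The best possible covariates:** Some outcome noise must remain for the question to have content. For example, if $Y^1=Y^0+\delta_C$ and $X=(Y^0,C)$, then $\overline W=0$. We consider two settings.

*B1 – Noise floor:* $\sigma^2(X)\ge v$ for a constant $v>0$. Let $W^*$ be the infimum of $\overline W$ over all laws that satisfy A1–A4 and B1 and have the given $\pi_c$ and $\delta_c$.

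*B2 – Binary outcome:* $Y\in\{0,1\}$, and treatment is assigned by a fair coin. Let $W^*_{\rm bin}$ be the infimum of $\overline W$ over all such laws that satisfy A1–A4 and have the given $\pi_c$ and risks $\mu_{ca}=E[Y^a\mid C=c]$.

In both settings $X$ may take values in any space. Under B2 the whole law of $(C,A,Y)$ is held fixed. Under B1 we call $n_cv/W_c$ the *effective sample size* of center $c$. It is the size of an equally precise single-center trial with a constant effect and residual variance $v$.

## 3 Limits for a fixed number of centers

### 3.1 The exact optimum

Let $\bar\delta=\sum_c\pi_c\delta_c$, $\Delta^2=\sum_c\pi_c(\delta_c-\bar\delta)^2$ and $y_c=\pi_c(\delta_c-\bar\delta)$. A matrix is *completely positive* if it is a finite sum of matrices $\ell\ell^\top$ with $\ell$ entrywise nonnegative. In Appendix 1 we show that

$$W^*=\min_J\big\{v\operatorname{tr}J+y^\top J^{+}y\big\}-\Delta^2.\tag{3}$$

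Here $J^+$ is the pseudoinverse, and $J$ ranges over completely positive $m\times m$ matrices with row sums $\pi$ and with $y$ in their range. A covariate with finitely many levels attains the minimum. Moreover, with Euclidean norms,

$$W^*\ge v\|\pi\|^2+2\sqrt v\,\|y\|-\Delta^2,\tag{4}$$

and equality holds if and only if

$$(\max_c\delta_c-\bar\delta)(\bar\delta-\min_c\delta_c)\le\sqrt v\,\|y\|.\tag{5}$$

When (5) holds, a single binary covariate is optimal. For centers of equal size, the optimum is then $v/m+2\Delta\sqrt{v/m}-\Delta^2$. Small heterogeneity thus has a cost proportional to its standard deviation.

### 3.2 Effects that are spread out

If the effects take only a few distinct values, $X=\delta_C$ allows complete pooling within a few large groups. Stronger limits must therefore depend on how crowded the effects are. We measure crowding by the height of their biweight kernel density at bandwidth $h$:

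$$\widehat\rho(h)=\sup_t\frac{15}{16mh}\sum_c\Big\{1-\frac{(t-\delta_c)^2}{h^2}\Big\}_+^2 .$$

Throughout, $\kappa=\frac35(\frac32)^{2/3}\approx0.786$. Appendix 2 proves the next three inequalities.

**A limit for every group of centers:** Assume B1. Suppose a group of centers contains a fraction $q$ of the participants, and the $\pi$-weighted average of $W_c$ in the group is at most $w$. Then

$$w\ge\kappa\left\{\frac{vq}{m\,\widehat\rho(h)}\right\}^{2/3},\qquad h=\sqrt{5w/3}.\tag{6}$$

The constant cannot be improved for any fixed $q$ (Appendix 3.5). For example, take centers of equal size with effects equally spaced on a fixed interval. Then $\overline W$ is at least of order $m^{-2/3}$. Also, only $O(\sqrt m)$ centers can have an effective sample size exceeding a fixed fraction of $n$.

**Attainability of the order:** If the effects have range $R$, then for every integer $N\ge1$,

$$W^*\le\frac{R^2}{4N^2}+v(N+1)\max_c\pi_c.\tag{7}$$

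For bounded $R$ and comparable center sizes, taking $N$ near $m^{1/3}$ gives $W^*=O(m^{-2/3})$.

**The role of overlap:** Suppose $E[p_C(X)]\le L/m$. For centers of equal size, this says that the weights $p_c/\pi_c$ used in pooling, evaluated at each participant's own center, average at most $L$. Then every positive $w\ge\overline W$ satisfies

$$w\ge\frac{9}{125\,\{L\,\widehat\rho(\sqrt{5w})\}^{2}}.\tag{8}$$

In the equally spaced example, bounded weights keep $\overline W$ away from zero however many centers are added. Driving it to zero requires overlap between centers to deteriorate.

## 4 Limits for many centers

We now let $m$ grow, with deterministic $\pi_c$ such that $m\max_c\pi_c$ is bounded. Set

$$a_m=\sum_c\pi_c^{5/3},$$

which equals $m^{-2/3}$ for centers of equal size. To describe a typical configuration of effects, we draw them independently. They are then held fixed, and the covariates may depend on all of them. Convergence in probability refers to this draw. Proofs are in Appendix 3.

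### 4.1 Outcomes with a noise floor

Suppose the $\delta_c$ have a finite third absolute moment and a density $\rho$ that is positive and continuous on an open set and zero elsewhere. Then

$$\frac{W^*}{a_m}\overset{p}{\longrightarrow}\kappa\,v^{2/3}\int\rho(t)^{1/3}\,dt.\tag{9}$$

The optimum is approached by a covariate that records the conditional effect

$$T=\delta_C+h_C\,\xi,\qquad h_c=\left\{\frac{3v\pi_c}{2\rho(\delta_c)}\right\}^{1/3},$$

where $\xi$ is independent of $C$ and has the Epanechnikov density $\frac34(1-x^2)_+$. An arbitrarily small fraction of participants is handled separately. For the other centers, the effective sample size is asymptotically

$$\kappa^{-1}\,n_c^{1/3}\,\big\{n\sqrt v\,\rho(\delta_c)\big\}^{2/3}.\tag{10}$$

This is proportional to a weighted geometric mean of the center's size and the trial's size.

The parabolic shape is necessary. Along any sequence of laws with $\overline W/W^*\to1$, the distribution of $(T-\delta_C)/h_C$ converges to the Epanechnikov distribution.

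### 4.2 Binary outcomes

Suppose the pairs $(\mu_{c0},\mu_{c1})$ have a continuous density on $[0,1]^2$, and let $\rho$ be the density of $\delta_c=\mu_{c1}-\mu_{c0}$. Define

$$z_c=\frac{\min(\mu_{c0},\mu_{c1})}{1-|\delta_c|},\qquad
\Xi(t)=\frac{E[z_c^{5/3}\mid\delta_c=t]}{E[z_c\mid\delta_c=t]^{2/3}}+\frac{E[(1-z_c)^{5/3}\mid\delta_c=t]}{E[1-z_c\mid\delta_c=t]^{2/3}}.$$

Then

$$\frac{W^*_{\rm bin}}{a_m}\overset{p}{\longrightarrow}\kappa\int_{-1}^1\{2|t|(1-|t|)\}^{2/3}\rho(t)^{1/3}\,\Xi(t)\,dt.\tag{11}$$

The factor $\Xi$ is the cost of explaining why centers with the same effect have different baseline risks. It lies between $1$ and $2^{2/3}$, by Jensen's inequality and $z^{5/3}\le z$.

For comparison, the counterpart of $W_c$ without pooling lies between $|\delta_c|(1-|\delta_c|)$ and $1$ for every choice of covariates. The lower limit uses $\sigma^2(X)\ge2|T|(1-|T|)$, and the upper limit uses $\operatorname{Var}(g_1-g_0)\le2\operatorname{Var}g_1+2\operatorname{Var}g_0$. Hence the largest possible ratio of average variance bounds, without and with pooling, has exact order $m^{2/3}$.

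## 5 Numerical illustration

The main simulation in [1] has ten centers, equal allocation and residual standard deviation 36, so $v=4\times36^2$. Its Table 2 gives the center sizes and, through the bias of the overall estimator, the differences between center effects. Its Table 3 gives mean squared errors. The values of $\sum_c\pi_cn_c\mathrm{MSE}_c$ are about 6790 without pooling and 2350 with pooling.

If the effects were equal, the best attainable value would be $v\|\pi\|^2\approx620$. For the effects in that simulation, $\|y\|\approx3.74$ and $\Delta^2\approx135$. By (4), no covariates with that residual variance could bring $\overline W$ below about 1020.

For many centers of equal size with normally distributed effects of standard deviation $\Delta$, (9) becomes $v/W^*\sim0.40\,(m\sqrt v/\Delta)^{2/3}$, with the constant rounded.

## 6 Discussion

Our lower bounds apply to whatever covariates a trial collects, provided they satisfy A4. The covariates that attain the bounds are mathematical constructions, and real covariates may do much worse.

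The results concern variance bounds as $n$ grows at a fixed law, with the limit in $m$ taken afterwards. They are stated in terms of the true center effects, which are typically less dispersed than their estimates. They do not preclude finite-sample gains from shrinkage. Additional information about each center's covariate distribution, such as a registry or a correct parametric model, can reduce the first term of (1) and falls outside the model studied here.

In summary, differences between center effects are the reason to estimate them separately, and they also cap what pooling can achieve. When the effects are spread out, the best possible gain in average precision grows as the two-thirds power of the number of centers.

## Appendix 1: The exact optimum

Any joint law of $(X,C)$, together with any square-integrable function $T$ of $X$ satisfying $E[T\mid C]=\delta_C$, arises from a trial satisfying A1–A4 with $\sigma^2(X)=v$. To see this, assign treatment by a fair coin and set $Y^a=aT+\varepsilon$, with $\varepsilon\sim N(0,v/4)$ independent of everything else. Constructions under B1 therefore need only specify $(X,C,T)$.

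**Proposition 1.** *Equation (3) holds, and a covariate with finitely many levels attains it. Inequality (4) holds, with equality exactly under (5), in which case two levels suffice.*

*Proof.* Subtracting a constant from $T$, assume $\bar\delta=0$. We may assume $ET^2<\infty$. Let $p=(p_1,\dots,p_m)^\top$ and $J=E[pp^\top]$. Then $J$ lies in the convex hull of the compact set of matrices $\ell\ell^\top$ with $\ell$ a probability vector, so it is completely positive. Its row sums are $\pi$.

We have $E[pT]=y$. If $Jx=0$, then $x^\top p=0$ almost surely, so $x^\top y=0$. Thus $y$ is in the range of $J$. The projection of $T$ on the span of the $p_c$ is $y^\top J^+p$, which gives $ET^2\ge y^\top J^+y$. By (2),

$$\overline W\ge ET^2-\Delta^2+v\operatorname{tr}J\ge y^\top J^+y-\Delta^2+v\operatorname{tr}J.$$

Conversely, let $J=\sum_j\ell_j\ell_j^\top$ be feasible, with each $\ell_j$ nonnegative and nonzero. Define $\Pr[X=j,C=c]=(\mathbf 1^\top\ell_j)\ell_{jc}$ and $T=y^\top J^+p(X)$. Then $C$ has law $\pi$, $E[pp^\top]=J$ and $E[pT]=y$, and both inequalities are equalities.

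The completely positive matrices with row sums $\pi$ form a compact set. The function $\sup_x(2x^\top y-x^\top Jx)$ is lower semicontinuous in $J$. It equals $y^\top J^+y$ when $y$ is in the range of $J$ and is infinite otherwise. The minimum in (3) is therefore attained.

For (4), if $y=0$ then $\operatorname{tr}J\ge\|\pi\|^2$, with equality for constant $X$. Otherwise put $s=ET^2>0$. Since $\operatorname{Cov}(p_c,T)=y_c$, the Cauchy–Schwarz inequality gives $\operatorname{tr}J\ge\|\pi\|^2+\|y\|^2/s$. Now $s+v\|y\|^2/s\ge2\sqrt v\|y\|$ proves (4).

Equality requires $s=\sqrt v\|y\|$ and $p_c=\pi_c(1+\delta_cT/s)$. These probabilities are nonnegative exactly when $T\in[-\alpha,\beta]$, where $\alpha=s/\max\delta_c$ and $\beta=s/|\min\delta_c|$. A centered variable on this interval has variance at most $\alpha\beta$, because $E[(T+\alpha)(\beta-T)]\ge0$. Every positive variance up to $\alpha\beta$ is attained by a two-point law. Equality is therefore possible exactly when $s\le\alpha\beta$, which is (5). In that case take such a two-point $T$, set $X=T$, and draw $C$ with the stated probabilities. ∎

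## Appendix 2: Bounds for spread-out effects

For $p\ge0$, $v>0$ and real $x,h$, put $k=(h^2-x^2)_+$. Because $x^2\ge h^2-k$,

$$px^2+vp^2\ \ge\ ph^2-\frac{k^2}{4v}+v\Big(p-\frac{k}{2v}\Big)^2.\tag{12}$$

**Proposition 2.** *Inequalities (6), (7) and (8) hold under the conditions stated in Section 3.2.*

*Proof.* Put $k_c=\{h^2-(T-\delta_c)^2\}_+$, so that $\sum_ck_c^2\le\frac{16}{15}mh^5\widehat\rho(h)$.

For (6), apply (12) with $p=p_c$ and $x=T-\delta_c$. Summing over the group and taking expectations gives

$$qw\ge qh^2-\frac{4mh^5\widehat\rho(h)}{15v}.$$

With $w=\frac35h^2$, this reads $h^3\ge3vq/\{2m\widehat\rho(h)\}$, which is (6).

For (7), divide the range of the effects into $N$ equal intervals. Let $X=T$ be $\delta_C$ rounded at random to an endpoint of its interval, with $E[T\mid C]=\delta_C$. The first term of (2) is at most $R^2/(4N^2)$. Each of the $N+1$ levels contributes to the second term at most

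$$v\sum_c\frac{\Pr[X=x,C=c]^2}{\Pr[X=x]}\le v\max_c\pi_c.$$

For (8), take $h^2=5w$. Since $E\sum_cp_c^2=E[p_C(X)]\le L/m$, the Cauchy–Schwarz inequality gives

$$4w\le h^2-E(T-\delta_C)^2\le E\sum_cp_ck_c\le\Big\{\frac{16}{15}Lh^5\widehat\rho(h)\Big\}^{1/2}.$$

Rearranging gives (8). ∎

## Appendix 3: The limit for many centers

**Proposition 3.** *Under the conditions of Sections 4.1 and 4.2, respectively, (9) and (11) hold. In the setting of Section 4.1, if $\overline W/W^*\to1$ in probability, then the law of $(T-\delta_C)/h_C$ converges weakly, in probability, to the Epanechnikov law.*

### 3.1 Common notation

We treat both settings together, using a type $b$ and weights $z_{cb}$. Write $t^+$ and $t^-$ for the positive and negative parts of $t$.

- Under B1 there is one type, $b=1$, with $z_{c1}=z_c=1$. Set $v(t)=v$.
- Under B2 there are two types, with $z_{c1}=z_c$ and $z_{c0}=1-z_c$. Set $v(t)=2|t|(1-|t|)$ on $[-1,1]$.

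The set $O=\{t:\rho(t)>0,\ v(t)>0\}$ is open and contains $\delta_c$ almost surely. Under B2,

$$(\mu_{c0},\mu_{c1})=(\delta_c^-,\delta_c^+)+z_c(1-|\delta_c|)(1,1),$$

a change of variables with Jacobian $1-|\delta_c|$. In both settings, then, $(\delta_c,z_c)$ has a density $\rho(t,z)$ with respect to $dt\,\lambda(dz)$ that is continuous on $O\times[0,1]$. Here $\lambda$ is a point mass at 1 under B1 and Lebesgue measure under B2.

The functions

$$r_b(t)=\rho(t)E[z_{cb}\mid\delta_c=t],\qquad s_b(t)=\rho(t)E[z_{cb}^{5/3}\mid\delta_c=t]$$

are positive and continuous on $O$. For $K\subset O$, put

$$I_K=\kappa\sum_b\int_Kv^{2/3}s_b\,r_b^{-2/3}\,dt.$$

Both claimed limits equal $I_O$. To see that it is finite, let $P_j=\Pr[j\le\delta_c<j+1]$. Hölder's inequality gives

$$\sum_jP_j^{1/3}\le\Big\{\sum_j(1+|j|)^3P_j\Big\}^{1/3}\Big\{\sum_j(1+|j|)^{-3/2}\Big\}^{2/3}<\infty.\tag{13}$$

Now use $s_b\le r_b\le\rho$ and $\int_j^{j+1}\rho^{1/3}\le P_j^{1/3}$.

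Fix a finite union $K\subset O$ of compact intervals. Choose a continuous function $\chi$ with values in $[0,1]$, equal to 1 on $K$ and compactly supported in $O$. Define

$$u_b=\chi\Big(\frac{3v}{2r_b}\Big)^{1/3},\qquad h_{cb}=(\pi_cz_{cb})^{1/3}u_b(\delta_c),\qquad k_{cb}(t)=\{h_{cb}^2-(t-\delta_c)^2\}_+,$$

with $u_b=0$ outside $O$. Then $I_K=\frac35\sum_b\int_Ku_b^2s_b$. Also $a_m\asymp m^{-2/3}$ and $\max h_{cb}=O(m^{-1/3})$.

**Lemma.** *Let $H$ be Lipschitz and zero outside $[-1,1]$. Uniformly in $t$, in probability,*

$$\sum_ch_{cb}^2H\Big(\frac{t-\delta_c}{h_{cb}}\Big)\to u_b^3(t)r_b(t)\!\int\! H,\qquad
\frac1{a_m}\sum_ch_{cb}^4H\Big(\frac{t-\delta_c}{h_{cb}}\Big)\to u_b^5(t)s_b(t)\!\int\! H,$$

*where terms with $h_{cb}=0$ are zero.*

*Proof.* Let $j\in\{2,4\}$ be the power of $h_{cb}$, and let $\alpha$ be the value of $(\pi_cz_{cb})^{1/3}$ at $z_c=z$. Substituting $\delta_c=t-\alpha x$, the mean of the $c$th term is

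$$\int\alpha^{j+1}\int u_b(t-\alpha x)^j\,H\Big(\frac{x}{u_b(t-\alpha x)}\Big)\rho(t-\alpha x,z)\,dx\,\lambda(dz).$$

The map $(t,x,z)\mapsto u_b(t)^jH(x/u_b(t))\rho(t,z)$ is continuous with compact support. The inner integral therefore converges uniformly to $u_b(t)^{j+1}\rho(t,z)\int H$. Summing over $c$ gives the stated limits for the means.

After normalization, the summands are independent and $O(m^{-2/3})$. By Hoeffding's inequality, a deviation of fixed size at a fixed $t$ has probability at most $2\exp(-c_0m^{1/3})$ for some $c_0>0$. The sums vanish outside a fixed bounded interval and have Lipschitz constant $O(m^{2/3})$. A union bound over a grid of spacing $1/m$ completes the proof. ∎

### 3.2 Lower bound

It suffices to consider laws with $\overline W\le a_m^{1/2}$. For these, $E(T-\delta_C)^2\to0$. All error terms below are uniform over such laws.

Under B1 put $\zeta_1=1$. Under B2 write $g_0(X)=T^-+\zeta_1(1-|T|)$ with $\zeta_1=\zeta_1(X)\in[0,1]$, and put $\zeta_0=1-\zeta_1$. For fixed $T$, the variance $2g_0(1-g_0)+2g_1(1-g_1)$ is concave in $\zeta_1$ and equals $v(T)$ at both endpoints. Thus $\sigma^2(X)\ge v(T)$ in both settings. Under B2, the identity $E[g_0(X)\mid C]=\mu_{C0}$ also gives

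$$(1-|\delta_C|)\,\big|E[\zeta_b\mid C]-z_{Cb}\big|\le2E\big[|T-\delta_C|\,\big|\,C\big].\tag{14}$$

Apply (12) with $p=p_c$, $x=T-\delta_c$, $h=h_{cb}$ and $v=v(T)$. Multiply by $\zeta_b$, sum over $b$ and $c$, and take expectations:

$$\overline W\ge\sum_bE[\zeta_bh_{Cb}^2]-\sum_bE\Big[\zeta_b\frac{\sum_ck_{cb}(T)^2}{4v(T)}\Big]+D.$$

Here $D\ge0$ collects the last terms of (12). For large $m$, $v$ is bounded below on the supports of the $k_{cb}$. Where $v(T)=0$, all $k_{cb}(T)$ vanish and (12) holds with the terms involving $v$ omitted.

By the lemma with $H(x)=(1-x^2)_+^2$, the fraction above equals $a_m\{\beta_b(T)+o_p(1)\}$, where $\beta_b=4u_b^5s_b/(15v)$. This function is continuous with compact support, so we may replace $\beta_b(T)$ by $\beta_b(\delta_C)$ at a cost of $o(a_m)$. We may then replace $\zeta_b$ by $z_{Cb}$ at the same cost. Under B2 this follows from (14), because $1-|t|$ is bounded below on the support of $u_b$. Hence

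$$\frac{\overline W-D}{a_m}\ge\sum_b\sum_c\Big\{\frac{\pi_c^{5/3}}{a_m}z_{cb}^{5/3}u_b(\delta_c)^2-\pi_cz_{cb}\beta_b(\delta_c)\Big\}-o_p(1).$$

Both sets of weights sum to one and are $O(1/m)$. By Chebyshev's inequality, the double sum converges in probability to

$$\sum_b\int(u_b^2s_b-\beta_br_b)=\sum_b\int u_b^2s_b\Big(1-\frac25\chi^3\Big)\ge I_K.$$

We have shown that

$$\overline W\ge a_m\{I_K-o_p(1)\}+D.\tag{15}$$

Letting $K$ increase to $O$ proves the lower bounds in (9) and (11).

### 3.3 Upper bound

Given $C=c$, draw a type $B$ with $\Pr[B=b\mid C=c]=z_{cb}$. Divide the centers into groups and draw $T$ as follows.

- The main group contains the centers with $\delta_c\in K$. There, set $T=\delta_c+h_{cB}\xi$, with $\xi$ an independent Epanechnikov variable.
- Group $j$ contains the $m_j$ centers with $\delta_c\in[j,j+1)\setminus K$. There, round $\delta_c$ without bias, independently of $B$, to a grid dividing $[j,j+1]$ into $\lceil m_j^{1/3}\rceil$ equal parts.

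Let $X$ record the group, $B$ and $T$. Under B1, generate outcomes as in Appendix 1. Under B2, generate Bernoulli outcomes with risks

$$(g_0,g_1)=(T^-,T^+)+B(1-|T|)(1,1).$$

For large $m$, $T$ then lies in $[-1,1]$ and never has the sign opposite to $\delta_C$. Because $E[T\mid C,B]=\delta_C$, every center has exactly the prescribed risks. In both settings A4 holds and $\sigma^2(X)=v(T)$.

**The main group:** The joint density of $(C,B,T)$ is

$$f_{cb}(t)=\frac{3k_{cb}(t)}{4u_b(\delta_c)^3},\qquad\text{with}\qquad\int f_{cb}^2=\frac{3(\pi_cz_{cb})^2}{5h_{cb}}.$$

Take $t\in K$ farther than $\max h_{cb}$ from the boundary of $K$. The lemma with $H(x)=(1-x^2)_+$, together with the continuity of $u_b$, gives $\sum_cf_{cb}(t)=r_b(t)+o_p(1)$ uniformly. Since $E\xi^2=1/5$, centers farther than $2\max h_{cb}$ from the boundary satisfy, uniformly,

$$W_c=\{1+o_p(1)\}\sum_bz_{cb}\Big\{\frac{h_{cb}^2}5+\frac{3v(\delta_c)\pi_cz_{cb}}{5h_{cb}r_b(\delta_c)}\Big\}=\{1+o_p(1)\}\,\frac35\sum_bz_{cb}h_{cb}^2.$$

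Under B1 this is (10).

The other centers of the main group have total weight $o_p(1)$, so they add $o_p(a_m)$ to the first term of (2). Their values of $T$ lie in a set of length $O(m^{-1/3})$, on which $\sum_cf_{cb}^2/\sum_cf_{cb}\le\max_cf_{cb}=O(a_m)$. They therefore add $o(a_m)$ to the second term. By Chebyshev's inequality again, the main group contributes $a_m\{I_K+o_p(1)\}$ to $\overline W$.

**The remaining groups:** The function $v$ is bounded. By the argument for (7), with at most twice as many levels, group $j$ contributes $O(m_j^{1/3}/m)$. By Jensen's inequality, the expected total is at most

$$M a_m\sum_j\Pr\big[\delta_c\in[j,j+1)\setminus K\big]^{1/3},$$

with $M$ independent of $K$ and $m$. By (13) and dominated convergence, the sum tends to zero as $K$ increases to $O$. Markov's inequality completes the proof of (9) and (11).

### 3.4 Shape of nearly optimal covariates

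Assume B1 and $\overline W/W^*\to1$. Put $p_c^\circ=k_{c1}(T)/(2v)$. By (9) and (15),

$$D=vE\sum_c(p_c-p_c^\circ)^2\le a_m\{I_O-I_K+o_p(1)\}.$$

Fix a finite union $K_0\subset O$ of compact intervals, and let $K$ contain $K_0$ in its interior. Let $H\ge0$ be as in the lemma, and write $H_c=H\{(T-\delta_c)/h_{c1}\}$.

Suppose $T\in K_0$ and $m$ is large. Every center with $H_c\ne0$ then has $\delta_c\in K$, so $h_{c1}=h_c$. It also has $|T-\delta_c|\le M_0m^{-1/3}$, with $M_0$ independent of $K$. With probability tending to one, there are at most $M_1m^{2/3}$ such centers for every $T\in K_0$, again with $M_1$ independent of $K$. This follows from Hoeffding's inequality applied to the counts in $O(m^{1/3})$ intervals of length $m^{-1/3}$ covering a neighborhood of $K_0$.

The lemma gives $\sum_cp_c^\circ H_c\to EH(\xi)$ uniformly for $T\in K_0$. Also $\Pr[T\in K_0]\to\int_{K_0}\rho$, because $E(T-\delta_C)^2\to0$. Applying the Cauchy–Schwarz inequality to $\sum_c(p_c-p_c^\circ)H_c$ yields

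$$EH\Big(\frac{T-\delta_C}{h_C}\Big)\ge EH(\xi)\int_{K_0}\rho-M_2(I_O-I_K)^{1/2}-o_p(1),$$

with $M_2$ independent of $K$. Let $K$, and then $K_0$, increase to $O$. The resulting lower bound $EH(\xi)$ holds for every such $H$, and $\xi$ has all its mass in $(-1,1)$. Weak convergence follows from the portmanteau theorem, applied along subsequences. ∎

### 3.5 Sharpness of (6)

Take centers of equal size with effects drawn uniformly on $(0,1)$. For fixed $q_0\in(0,1]$, consider the group with $\delta_c\le q_0$, whose weight $q$ tends to $q_0$. Fix $\epsilon\in(0,1)$ and put $\gamma=q/\{q+(1-\epsilon)(1-q)\}$.

Give this group the covariate that is optimal for it as a separate trial with floor $\gamma v$. In each other center, draw $X$ from the group's covariate distribution with probability $1-\epsilon$. Otherwise use a level private to that center, with $T$ chosen to give the correct center mean. Generate outcomes with $\sigma^2(X)=v$.

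Adding the other centers multiplies each $p_c$ in the group by $\gamma$. The group's average $W_c$ therefore equals its optimum as a separate trial. By (9) and monotonicity in the floor, this is $\kappa(\gamma v/m)^{2/3}\{1+o_p(1)\}$. The concentration argument in the lemma gives $\widehat\rho(h)\to1$ at the corresponding bandwidth, which has order $m^{-1/3}$. Letting $\epsilon\to0$ shows that $\kappa$ cannot be increased in (6).
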